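# How Many Actions Does a Third Player Need? The Threshold for Simultaneous Best Response in Random Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous best-response dynamics in potential games with i.i.d. continuous potential values, a fixed number of players, and action sets of sizes $m_1\ge m_2\ge\cdots$. For large action sets of equal size, Ashkenazi-Golan, Mergoni Cecchelli and Plumb proved that two players typically end in a two-cycle, and gave numerical evidence that three or more reach a Nash equilibrium. We show that the second conclusion can fail for unequal action sets, even when all of them are large, and we locate the boundary. With at least three players and $m_2\to\infty$, the dynamics converge with high probability if and only if $m_3\gg m_2^{1/3}$ and $m_3\gg m_2/\sqrt{m_1}$. We give an asymptotic formula for the probability of convergence. For an $m\times m\times k$ game with $k\le m$, it is $6k^2/(6k^2+m)+o(1)$. When $m_3\to\infty$, the only other outcome with non-vanishing probability is a two-cycle, and we obtain matching lower and upper bounds on the number of steps.

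## 1 Introduction

When the players of a finite potential game improve one at a time, they reach a pure *Nash equilibrium* (NE), since every move raises the potential [9]. Taking turns, however, requires coordination. Under the **simultaneous best-response dynamic** (SBRD), all players respond to the previous profile at once. The potential can then fall, and play can cycle.

Ashkenazi-Golan, Mergoni Cecchelli and Plumb [1] asked what typically happens when the potential is random. They proved that two players with many actions enter a two-cycle with high probability. Their simulations with three and four players converge to a NE, and they conjectured the same for more players. They gave every player the same number of actions, and described this as a convenience rather than a necessity.

Yet a third player with a single action changes nothing. This leads to our question:

> *How many actions does a third player need in order to break the two-cycle?*

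If the first two players have $m$ actions each, the threshold is $\sqrt m$. If the first player has many more than $m$, it drops to $m^{1/3}$. So the assumption of equal action sets cannot simply be removed.

**Paper outline and summary of results.** Throughout, the number of players is fixed and the potential values are i.i.d. and continuous.

*First*, Theorem 3.1 gives the probability of convergence, up to $o(1)$, whenever the two largest action sets grow. Corollary 3.2 states the resulting necessary and sufficient condition.

*Second*, when the third action set also grows, the theorem describes the cycle that prevents convergence and gives the order of the termination time. In the special case of $n\ge3$ players with $m$ actions each, SBRD converges as conjectured in [1], but needs order $m$ steps.

*Third*, Section 4 gives examples. Enlarging the action sets can switch convergence off and on repeatedly. With Gaussian payoffs, SBRD can earn a vanishing fraction of the payoff of the worst NE. A third player with boundedly many actions can cause cycles of length six.

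**Related work.** The closest work is [1]. Two other lines of research are relevant.

**Learning dynamics in potential games.** Coucheney et al. [3] study which revision protocols guarantee convergence when simultaneous moves are allowed. Durand, Garin and Gaujal [4] analyse overlapping revisions driven by Poisson clocks. In SBRD everyone revises at every step, and the game is the only source of randomness.

**Learning dynamics in games with random payoffs.** Durand and Gaujal [5] analyse sequential best responses in random potential games. For two players, Mimun, Quattropani and Scarsini [8] obtain the law of the convergence time, allowing unequal action sets. Collevecchio et al. [2] study basins of attraction, and Karelas, Lugosi and Zhang [7] study cycles and long paths. For independent payoffs and a cyclic order of play, Heinrich et al. [6] show that convergence is governed by $\prod_i m_i/\max_i m_i$. These papers all concern sequential play.

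Revealing payoffs only when needed is a standard device, used in [1, 5, 8]. We also borrow the two interleaved best-response sequences of [1, Lemma 3.2] and a record argument found in [8]. The difficulty here is that SBRD can run long enough to meet its own past many times, so such meetings cannot just be excluded as in [1].

## 2 The setup

There are $n\ge2$ players with disjoint action sets $A_1,\dots,A_n$ of sizes $m_1\ge\dots\ge m_n\ge1$. The number $n$ is fixed, and constants may depend on it. Limits are taken along arbitrary sequences of sizes, and $f\gg g$ means $f/g\to\infty$.

### 2.1 Random potential games

Let $F$ be a continuous distribution function. In an *$F$-random potential game*, every player receives $\Psi(x)$ at the profile $x\in\prod_iA_i$, and the values $\Psi(x)$ are independent with distribution $F$.

*Line $i$ through $x$* is the set of profiles that agree with $x$ outside coordinate $i$. A NE is a profile that maximises $\Psi$ on all of its lines.

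### 2.2 The simultaneous best-response dynamic

Fix $x_0$. In *step $t$*, each player $i$ *selects* the maximiser of $\Psi$ on line $i$ through $x_t$, and plays its $i$-th coordinate in $x_{t+1}$. We also say that the player selects this action. A player *stays* if their action is unchanged, and *moves* otherwise. The *termination time* $T$ is the first $t$ with $x_t\in\{x_0,\dots,x_{t-1}\}$.

We write $x_t=(a_t,b_t,y_t)$, where $y_t$ lists the actions of players $3,\dots,n$. The action of player 3 is $c_t$.

## 3 Results

Define
$$
M=1+\sum_{i\ge3}(m_i-1),\qquad
\rho=\frac1{m_1}+\frac1{m_2}-\frac1{m_1+m_2},\qquad
\kappa=\frac{m_1m_2}{(m_1+m_2)^2M^2}+\frac1{M^3}.
$$

**Theorem 3.1.** *Fix $n\ge2$ and consider SBRD in an $F$-random potential game.*

*(i) If $m_2\to\infty$, then*
$$\mathbb P(\text{SBRD reaches a NE})=\frac{\rho}{\rho+\kappa}+o(1).$$

*(ii) If $n\ge3$ and $m_3\to\infty$, then with probability $\kappa/(\rho+\kappa)+o(1)$, SBRD ends in a two-cycle in which only players 1 and 2 move and both profiles satisfy $1-F(\Psi(x))=m_3^{-1+o(1)}$.*

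*(iii) If $n\ge3$ and $m_3\to\infty$, then $(\rho+\kappa)T$ is bounded away from $0$ and $\infty$ in probability. If also $m_3/m_2\to0$, it converges in distribution to an exponential variable of mean one.*

For $n\ge3$, the ratio $\kappa/\rho$ has the same order as $m_2^2/(m_1m_3^2)+m_2/m_3^3$. This gives the threshold.

**Corollary 3.2.** *Fix $n\ge3$, let $m_2\to\infty$, and put*
$$m^*=\max\{m_2/\sqrt{m_1},\ m_2^{1/3}\}.$$
*The probability that SBRD reaches a NE tends to one if and only if $m_3/m^*\to\infty$. It tends to zero if and only if $m_3/m^*\to0$.*

The formula describes a race between two rare events. Suppose that $1\ll m_3\ll m_2$. At a typical profile, player 1 or 2 stays with probability about $\rho$. The potential is then so high that players $3,\dots,n$ stop moving, and the first two climb to a NE in turns.

Alternatively, players $3,\dots,n$ all stay, which has probability about $1/M$. The first two then briefly play a two-player game. Two such steps in a row close a two-cycle with probability about $m_1m_2/(m_1+m_2)^2$. If $m_1\gg m_2$ this is unlikely, but three such steps almost always suffice. These are the two terms of $\kappa$.

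We now give the main steps of the proof. The lemmas and the theorem are proved in Appendix A.

### 3.1 A third player with many actions

Suppose that $m_3\to\infty$, and write
$$m=m_2,\quad k=m_3,\quad q=m_2/m_1,\quad h=\rho+\kappa,\quad D=\log^3k,\quad L=\lceil\log\log k\rceil .$$
By passing to subsequences, we may assume that $k/m$ either tends to zero or is bounded away from zero. The symbol $\delta$ denotes a deterministic quantity $k^{-1+o(1)}$, which may change from line to line. An event is *negligible* if its probability is $o(h)$. Since $h\ge\max\{1/m,\ q/(4M^2),\ 1/M^3\}$ and $k\le M\le nk$,
$$\delta/m,\qquad q\delta^3,\qquad \delta^4\qquad\text{are all }o(h).\tag{1}$$

Give each profile the *cost* $\xi(x)=-\log F(\Psi(x))$. The costs are independent exponential variables of mean one, and players minimise them. In step $t$ we *inspect* lines $1,\dots,n$ through $x_t$, in this order. An inspection reveals only the selected profile and its cost. That profile becomes a *mark*. "At time $t$" means just before step $t$.

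Two actions of different players among $1,2,3$ are *linked* if some mark contains both. Let $H$ be the graph of links between actions of players 1 and 2. A time $t$ is:

- *clean* if no two of $a_t,b_t,c_t$ are linked;
- *regular* if no mark of cost at most $D/m$ contains both $c_t$ and an $H$-neighbour of $a_t$ or $b_t$;
- *sparse* if both of the following hold:
  - **(S1)** each action of players 1 and 2 lies in at most $D$ marks, and each action of player 3 in at most $Dm/k$ marks;
  - **(S2)** each selection made so far by a player $i\le2$ has cost at most $D/m_i$.

Time 0 has all three properties. Starting from a clean time, let $\sigma$ be the number of steps to the next clean time. An *excursion* consists of the next $\min(\sigma,L)$ steps. We distinguish three disjoint outcomes:

- $\mathsf R$: the excursion *returns*, meaning $\sigma\le L$;
- $\mathsf N$: it does not return, and it reaches a NE;
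- $\mathsf C$: it does not return, and it reaches a two-cycle in which only players 1 and 2 move and both costs lie in $[1/(k\log k),(\log k)/k]$.

The first lemma computes the two rates and excludes every other way of getting trapped.

**Lemma 3.3.** *Condition on a history ending at a clean, sparse time. The following bounds hold uniformly, with $\epsilon=o(h)$ if the time is regular and $\epsilon=o(h)+q\delta^2$ otherwise.*

*(a) $|\mathbb P(\mathsf C)-\kappa|\le\epsilon$ and $\mathbb P(\mathsf R\cup\mathsf N\cup\mathsf C)\ge1-\epsilon$.*

*(b) $\gamma\rho-\epsilon\le\mathbb P(\mathsf N)\le\rho+\epsilon$ for a constant $\gamma\in(0,1]$. If $k/m\to0$, we may take $\gamma=1$.*

*(c) $\mathbb P(\sigma>1)\le\delta$. The probability of returning at an irregular time is at most $\delta+kD/m$.*

We need to apply this lemma about $1/h$ times. Fix $K\ge1$ and number the successive excursions from 0. Excursion $j\le K/h$ is *live* if all earlier excursions returned and it starts at a sparse time.

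**Lemma 3.4.** *With probability $1-o(1)$, every live excursion that returns does so at a sparse time.*

### 3.2 A third player with few actions

If $m_3$ is bounded, then $\rho/(\rho+\kappa)\to0$. This case needs a separate argument.

**Lemma 3.5.** *Suppose that $n=2$ or that $m_3,\dots,m_n$ are fixed. As $m_2\to\infty$, the probability that SBRD reaches a NE tends to zero.*

## 4 Examples

### 4.1 The two critical windows

Take three players with $m_2=m\to\infty$ and $m_3=k$. Up to $o(1)$, Theorem 3.1 gives the convergence probability
$$\frac{6k^2}{6k^2+m}\quad\text{if }m_1=m,\qquad\qquad \frac{k^3}{k^3+m}\quad\text{if }m_1\gg mk.$$

### 4.2 More actions can help or hurt

In the table below no action set shrinks from one row to the next, yet the outcome changes every time. Each outcome has probability tending to one as $s\to\infty$.

| $(m_1,m_2,m_3)$ | Outcome | Order of $T$ |
|---|---|---|
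| $(s^2,s^2,s^2)$ | NE | $s^2$ |
| $(s^5,s^5,s^2)$ | two-cycle | $s^4$ |
| $(s^8,s^5,s^2)$ | NE | $s^5$ |
| $(s^8,s^8,s^2)$ | two-cycle | $s^4$ |
| $(s^8,s^8,s^8)$ | NE | $s^8$ |

### 4.3 The payoff lost by cycling

Let $F$ be standard normal. The cycle of Theorem 3.1(ii) pays $(1+o(1))\sqrt{2\log m_3}$.

By a union bound, with high probability every line of player 1 contains a profile of cost at most $(\log m_1)^2/m_1$. Every NE then pays at least $(1-o(1))\sqrt{2\log m_1}$. So in an $m\times m\times\lceil\log m\rceil$ game, with high probability, the long-run payoff of SBRD is a vanishing fraction of that of the worst NE.

### 4.4 Longer cycles

The hypothesis $m_3\to\infty$ is needed to exclude cycles of length greater than two.

**Proposition 4.1.** *Fix $k\ge2$. In an $m\times m\times k$ random potential game, SBRD ends in a cycle of length six with probability at least $(k-1)/(64k^4)-o(1)$ as $m\to\infty$.*

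## 5 Discussion and Limitations

Additional players break the two-cycle by continually changing the game that the first two face. They must keep doing so for about $m_2$ steps, until one of the first two happens to be best-responding already. A pause of two or three steps can be enough to trap the dynamic, and this explains the exponents $1/2$ and $1/3$.

**Assumptions and limitations.** The number of players is fixed, and the potential values are i.i.d. and continuous. We give no rates for the $o(1)$ terms. The exponential law for $T$ is proved only when $1\ll m_3\ll m_2$. For bounded $m_3$, we do not determine the law of the cycle length. We do not treat the imperfectly correlated games or the policy gradient dynamics simulated in [1].

**Summary.** For fixed $n\ge3$ and $m_2\to\infty$, whether SBRD converges with high probability is decided by the three largest action sets. Below the threshold of Corollary 3.2, no fixed number of further players with at most $m_3$ actions restores convergence.

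## A Theoretical Appendix

### A.1 Observations on the exploration

A profile is *untouched* if it lies on no inspected line. A selection is *fresh* if the selected profile was unmarked just before the inspection.

**Observation 1.** Given the inspections so far, the unmarked profiles have independent costs $\phi(x)+\mathrm{Exp}(1)$. Here $\phi(x)$ is the largest minimum of an inspected line through $x$, and $\phi(x)=0$ if $x$ is untouched. Indeed, all we know about such a profile is that $\xi(x)>\phi(x)$, and the exponential law is memoryless. Hence:

- a given unmarked profile costs at most $v$ with probability at most $v$;
- $u$ given unmarked profiles all cost more than $v$ with probability at least $e^{-uv}$;
- on a line with $u$ untouched profiles, a given unmarked profile is selected with probability at most $1/u$, and the minimum exceeds $v$ with probability at most $e^{-uv}$.

For the rest of A.1 we work in the setting of Section 3.1, within $L$ steps of a sparse time. At most $nL$ marks are added, so (S1) holds with $2D$ in place of $D$.

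If two of $a_t,b_t,c_t$ are unlinked, the line through $x_t$ of the remaining player among $1,2,3$ has no mark. If all three pairs are unlinked, no line through $x_t$ has a mark, so $x_t$ is untouched. Different lines through $x_t$ meet only at $x_t$.

**Observation 2.** Consider an uninspected line $i\le3$ through $x$. A touched profile on it also lies on an inspected line. The mark of that line links the profile's $i$-th action to another of the first three actions of $x$. By (S1), the touched profiles form a fraction at most $4D/k$ of the line.

Consequently, *player $i\le3$ freshly selects any given action with conditional probability at most $2/m_i$.* Also, (S2) persists for $L$ steps except with probability $2Le^{-D/2}$, which is negligible.

At an inspection in step $t$, an action of players 1–3 is *visible* if it occurs in $x_t$ or in a mark on lines 1–3 through $x_t$. There are $O(D)$ visible actions, and at most $2Dm$ marks in total. Observations 1 and 2 give the following bounds on conditional probabilities. Each event refers to the marks present just before the inspection.

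| Event | Definition | Bound |
|---|---|---|
| *Surprise* | A player $i\le3$ freshly selects an action that is visible or linked to a visible action | $\delta$ |
| *Accident* | Player 1 or 2 freshly selects an action within $H$-distance 4 of $\{a_t,b_t\}$ | $k^{o(1)}/m$ |
| *Cheap selection* | Player 2 freshly selects a profile of cost at most $D/m_1$ | $qD$ |
| *Reuse* | Player 1 freshly selects an action that already lies in a mark | $4qD$ |

Bounds for distinct inspections multiply. A union bound over the positions of a bounded number of these events costs a factor $k^{o(1)}$.

**Observation 3.** *Suppose step $t$ has no surprise.*

*(a) If $x_t$ is unmarked at time $t$, then players 1–3 all move.*

*(b) If two of these players move, at least one freshly, their new actions are unlinked at time $t+1$.*

*(c) If $x_t$ is unmarked and one of players 1–3 selects freshly, then time $t+2$ is clean unless step $t+1$ has a surprise. This applies whenever one of lines 1–3 through $x_t$ has no mark.*

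*For players 1 and 2 alone, (a) and (b) also hold with "accident" in place of "surprise".*

*Proof.* For (a), the first of these players to stay would select $x_t$ freshly.

For (b), no mark created in step $t$ contains both new actions, so any link between them predates the step. If one selection is not fresh, its action is visible throughout the step. If both are fresh, the earlier is visible at the later inspection. Either way a link would give a surprise. For players 1 and 2, it would place a freshly selected action within distance 2 of $\{a_t,b_t\}$.

For (c), both pairs involving the freshly selected action are unlinked at time $t+1$. So the other two players select freshly in step $t+1$, and (a) and (b) apply to all three pairs. ∎

Call time $t$ *open* if $a_t,b_t$ are unlinked. By Observation 3(c), an open time is followed two steps later by a clean time, unless there is a surprise. Let $C_t$ be the event that in step $t$ player 3 freshly selects an action linked, at that moment, to $a_{t+1}$ or $b_{t+1}$. This event is a surprise.

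**Observation 4.** *Suppose time $t$ is open, players 1 and 2 move, and $C_t$ fails. Then $c_{t+1}$ is linked to neither $a_{t+1}$ nor $b_{t+1}$ at time $t+1$. If there are no accidents, then avoiding a clean time in $t+1,\dots,t+4$ takes two surprises after step $t$.*

*Proof.* Player 3 selects freshly, and the marks created by players $3,\dots,n$ contain neither $a_{t+1}$ nor $b_{t+1}$. This proves the first claim. Lines 1 and 2 through $x_{t+1}$ therefore have no mark. By Observation 3, time $t+2$ is open, and it is clean unless step $t+1$ has a surprise. From the open time $t+2$, another surprise is needed. ∎

**Observation 5.** *Suppose times $t$ and $t+1$ are open, time $t+2$ is not, and steps $t,t+1$ have no accident. Then neither player 1 nor player 2 selects freshly in step $t+1$. A profile freshly selected by one of them in step $t$ is selected by the other in step $t+1$.*

*Proof.* By Observation 3, both move in both steps, and neither selects freshly in step $t+1$. So at time $t+1$ the graph $H$ contains the walk
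$$a_t,\ b_{t+1},\ a_{t+2},\ b_{t+2},\ a_{t+1},\ b_t .$$
The only edges that step $t$ can add are $a_{t+1}b_t$, $a_tb_{t+1}$ and $a_tb_t$, in this order.

Suppose $b_{t+1}$ was selected freshly and $a_{t+2}\ne a_t$. Follow the walk to the right from $b_{t+1}$ until it first meets $\{a_t,b_t\}$. This uses at most four edges, all present before player 2's inspection, so there was an accident. Hence $a_{t+2}=a_t$. As there was no accident, player 2's selection is the only mark containing $a_t$ and $b_{t+1}$, so player 1 selects it.

Suppose $a_{t+1}$ was selected freshly and $b_{t+2}\neq b_t$. Follow the walk to the left from $a_{t+1}$. If $b_{t+1}$ was fresh, we stop at $a_{t+2}=a_t$. Otherwise the edge $a_tb_{t+1}$ predates step $t$. In both cases we reach $\{a_t,b_t\}$ along at most four edges that predate step $t$, again an accident. So $b_{t+2}=b_t$, and we conclude as before. ∎

### A.2 Proof of Lemma 3.3

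Relabel the starting time as 0, and discard the negligible event that (S2) fails during the excursion. A profile freshly selected by player 2 and later selected by player 1 is then a cheap selection.

Let $S$ be the event that player 1 or 2 stays in step 0. The profile $x_0$ is untouched. Its lines 1 and 2 have no marks, and only a fraction $o(1)$ of their profiles are touched. So player 1 stays, player 2 stays, and both stay with probabilities asymptotic to $1/m_1$, $1/m_2$ and $1/(m_1+m_2)$ respectively. Thus
$$\mathbb P(S)=(1+o(1))\rho .\tag{2}$$

**Part 1: the event $S$.** Choose an integer $j\to\infty$ with $j\le L-3$. If $k/m\to0$, choose it so that also $j^2k/m\to0$. Put $w=\sqrt j$. Let $r$ be the first step in which the number of movers is not one. The costs of $x_0,\dots,x_r$ decrease.

Call an action *forbidden* if it occurs in $x_0$, was selected earlier in the excursion, or was linked at time 0 to an action of either kind. We claim that, outside an event of probability $o(1/m)$, the event $S$ implies:

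1. $\xi(x_0)\le w/m$, and line 1 through $x_0$ has minimum at most $w/m_1$;
2. nobody moves to a forbidden action in steps $0,\dots,\min(r,j)$;
3. if $k/m\to0$, no player $i\ge3$ moves in those steps;
4. $r<j$.

Reveal $\xi(x_0)$ first. Observation 1 remains valid for the other profiles. The probability that $S$ holds and item 1 fails is at most
$$2\int_{w/m}^\infty e^{-vm/2}\,dv+\frac wm e^{-w/2}=o(1/m).$$

Let $t\le r$, and suppose there has been no forbidden move. No two of $a_t,b_t,c_t$ were linked at time 0. So at time 0 the profile $x_t$ was untouched and its lines had no marks. The marks created between times 0 and $t$ are among $x_0,\dots,x_t$. Hence every move in step $t$ selects an unmarked profile of cost at most $w/m$.

There are $O(jDm/k)$ forbidden actions. So item 1 holds and item 2 fails with probability at most
$$\frac wm\cdot O\!\left(\frac{j^2Dm}{k}\right)\cdot\frac wm=o(1/m).$$
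The corresponding bound for item 3 is $(w/m)(j+1)M(w/m)=o(1/m)$.

If items 1 and 2 hold and $r\ge j$, then $x_1,\dots,x_j$ is a path of initially untouched profiles with decreasing costs. These costs are at most $w/m_1$, since $\xi(x_1)$ is at most the minimum of line 1 through $x_0$. A union bound over paths gives probability at most
$$\frac wm\,(nm_1)^j\,\frac{(w/m_1)^j}{j!}=o(1/m).$$
This proves the claim.

If nobody moves in step $r$, then $x_r$ is a NE. Every profile after $x_0$ is marked on arrival, so $\mathsf N$ occurs. When $k/m\to0$ this is the only possibility. Indeed, only players 1 and 2 can move, and one of them stays: by $S$ if $r=0$, and because the previous mover stays if $r>0$.

Otherwise at least two players move in step $r$. By item 2, the lines through $x_{r+1}$ contain no mark from time 0 and none of $x_0,\dots,x_r$. A mover's selection lies on such a line only if there are exactly two movers and the line belongs to the other mover. So one of lines 1–3 through $x_{r+1}$ has no mark. The excursion returns unless step $r+1$ or $r+2$ has a surprise, which together with $S$ has probability at most $\delta/m$. We have shown that
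$$S\setminus(\mathsf R\cup\mathsf N)\text{ is negligible, and so is }S\setminus\mathsf N\text{ if }k/m\to0.\tag{3}$$

For a lower bound in general, note that with probability at least $e^{-n}/(2m)$ we have $\xi(x_0)\le1/m$ and players $2,\dots,n$ stay in step 0. Unless player 1 makes a forbidden move, nobody moves in step 1 with conditional probability at least $e^{-n}$. Hence
$$\mathbb P(\mathsf N)\ge e^{-2n}/(2m)-o(1/m).\tag{4}$$

**Part 2: excursions outside $S\cup\mathsf R$.** Players 1–3 now select freshly in step 0. Suppose that step has an accident. Then either $C_0$ holds or, by Observations 4 and 3(c), a later surprise occurs. This is negligible by (1).

Without an accident in step 0, time 1 is open, and it is clean unless $C_0$ holds. The event that $C_0$ holds and a later accident occurs is negligible. So we may assume that $C_0$ holds, time 1 is open, and there are no accidents.

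*Case A: time 2 is not open.* By Observation 5, $y_1=y_0$, $(a_2,b_2)=(a_0,b_0)$, and player 2's first selection was cheap. If $C_1$ fails, Observation 4 requires two more surprises, for a total probability at most $q\delta^3$. So assume $C_1$. This case now has probability at most $q\delta^2$, which is absorbed by $\epsilon$ if time 0 is irregular. Assume therefore that time 0 is regular.

Any further surprise is negligible. This includes a surprise at the cheap selection itself: by Observation 1, that selection is both cheap and a surprise with probability at most $\delta m\cdot D/m_1=qD\delta$. So assume there is no further surprise.

We show that $y_2=y_0$. Suppose not. At time 2 the only mark containing $a_0$ and $b_0$ is $x_0$, so $x_2$ is unmarked. By Observation 3(c), none of players 1–3 selects freshly in step 2. Player 3 thus selects $x_0$, giving $c_3=c_0$.

The marks created since time 0 that contain $a_0$ or $b_0$ all contain $y_0$. So players 1 and 2 select marks present at time 0, and $a_3,b_3$ were then $H$-neighbours of $b_0,a_0$ respectively. In particular they differ from $a_0,a_1,b_0,b_1$, so no mark created in steps 0–2 contains either of them.

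By regularity, every mark on lines 1 and 2 through $x_3$ therefore costs more than $D/m$. By (S2), players 1 and 2 select none of these marks. Nor do they select an unmarked $x_3$, by Observation 3(a). So both move freshly, time 4 is open, and time 6 is clean. This contradicts the failure of $\mathsf R$. Hence $y_2=y_0$ and $x_2=x_0$.

*Case B: time 2 is open.* Then $C_1$ holds, since otherwise time 2 is clean. If $C_2$ fails, two more surprises are needed. If $C_2$ holds and time 3 is open, one more is needed. Both possibilities have probability at most $\delta^4$. So assume that $C_0,C_1,C_2$ hold and time 3 is not open. By (1), we may also assume that there is no cheap selection, no reuse and no further surprise.

At time 1 the only mark containing $a_1$ is $(a_1,b_0,y_0)$. By Observation 5, a fresh selection by player 2 in step 1 would be cheap. So player 2 selects this mark, giving $y_1=y_0$ and $b_2=b_0$.

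Since $b_1$ was not linked to $c_0$ at time 0, the only mark on line 1 through $x_1$ is $(a_0,b_1,y_0)$. It costs more than $D/m_1$, so player 1 selects freshly. Thus $a_2\notin\{a_0,a_1\}$, and at time 2 the only mark containing $a_2$ is $(a_2,b_1,y_0)$.

By Observation 5, player 2 selects this mark in step 2, giving $y_2=y_0$ and $b_3=b_1$. Player 1 faces the same line as in step 0, so $a_3=a_1$. At time 3, all marks containing $a_1$ contain $y_0$. If $y_3\ne y_0$, then line 2 through $x_3$ has no mark and time 5 is clean. Hence $y_3=y_0$ and $x_3=x_1$.

**Part 3: the probability of the two patterns.** Write $[a,b]$ for $(a,b,y_0)$. For $a,a'\in A_1$ and $b\in A_2$, call $(a,b)$ or $(a,a',b)$ *admissible* if its actions, together with $a_0,b_0,c_0$, are distinct and pairwise unlinked at time 0. By (S1), a fraction $1-o(1)$ of the tuples are admissible. For these, define two events.

- $Z(a,b)$: the profiles $[a,b_0]$ and $[a_0,b]$ minimise their lines 1 and 2, while $[a_0,b_0]$ and $[a,b]$ minimise their lines $3,\dots,n$.
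- $Z(a,a',b)$: the profiles $[a,b_0]$ and $[a',b]$ minimise their lines 1 and 2, the profile $[a_0,b]$ minimises its line 2, and $[a_0,b_0]$, $[a,b]$, $[a',b_0]$ minimise their lines $3,\dots,n$.

These events prescribe different trajectories, so they are disjoint. Each trajectory enters a two-cycle of players 1 and 2 without returning. Let $Z$ be their union. The remaining trajectories in Cases A and B belong to $Z$, since the exclusion of further surprises, and of reuse in Case B, gives admissibility. Thus
$$\mathbb P(S\cup\mathsf R\cup Z)\ge1-\epsilon.\tag{5}$$

Fix one of these events, and call the profiles named in it *centres*. The *territory* of a centre consists of itself and all non-centres on the lines it must minimise. Territories are disjoint and contain no marks, and the centres are untouched. Each territory has size $m_1+m_2-O(1)$, $m_2-1$ or $M$.

Only a fraction $o(1)$ of a territory is touched. For lines 1 and 2 this is Observation 2. In a territory formed by lines $3,\dots,n$, each touched profile lies on an inspected line 1 or 2. These lines give distinct marks containing one of the centre's first two actions, so there are at most $2D$ touched profiles.

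Consider a centre whose territory has size $s$. Its cost, on the event that it is cheapest in its territory, has density between $e^{-sv}$ and $e^{-(1-o(1))sv}$. So this event has probability $(1+o(1))/s$, and conditionally on it $s$ times the cost is asymptotically $\mathrm{Exp}(1)$. Different territories are independent.

It remains to compare centres with each other. Suppose $k/m\to0$. With conditional probability $1-o(1)$, the centres that minimise line 2 are cheaper than the other centres, whose costs lie in $[1/(k\log k),(\log k)/k]$. The event $Z(a,a',b)$ also needs $\xi([a',b])<\xi([a_0,b])$, which has conditional probability $1-O(q)-o(1)$. Summing over admissible tuples,
$$
\mathbb P(Z)=(1+o(1))\frac{m_1m_2}{(m_1+m_2)^2M^2}+\bigl(1+O(q)+o(1)\bigr)\frac{m_1^2m_2}{(m_1+m_2)^2\,m_2\,M^3}=\kappa+o(h).
$$
The last equality uses $q/M^3=o(h)$. The same calculation shows that $Z\setminus\mathsf C$ is negligible.

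If $k/m$ is bounded away from zero, ignoring the comparisons between centres gives $\mathbb P(Z)=O(\kappa)$. Here $\kappa=O(m^{-2})=o(h)$, so both conclusions still hold. Together with (2)–(5), they prove (a) and (b).

**Part 4: proof of (c).** By Observation 3, time 1 is clean unless step 0 has a surprise. Hence $\mathbb P(\sigma>1)\le\delta$.

Outside $S$, the $O(D)$ neighbours that $a_1$ and $b_1$ have in $H$ at time 1 are known before player 3's inspection. They include $a_0$ and $b_0$. Except with probability $\delta$, player 3 selects an action linked to none of them, and in particular $c_1\ne c_0$. Then only player 3's new mark can violate regularity. It costs at most $D/m$ with probability at most $kD/m$. ∎

### A.3 Proof of Lemma 3.4

We have $K/h\le\min(Km,KM^3)$. By Observation 2, (S2) fails during some live excursion with probability $o(1)$. We turn to (S1).

Fix an action $u$ of a player $i\le3$. Put $\omega=1$ if $i\le2$, and $\omega=m/k$ if $i=3$. Consider a live excursion and relabel its start as time 0. A *chain* is a path of links present at time 0 that starts at $u$ and otherwise uses only actions of players 1 and 2. Let $B$ be the set of endpoints of chains of length at most $L+1$, including $u$. By (S1), $|B|\le k^{o(1)}\omega$.

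Suppose an action first occurs in the excursion at time $t\ge1$, through a selection that is not fresh. The selected mark then predates the excursion, and links that action to $a_{t-1}$ or $b_{t-1}$. Tracing backwards, if the excursion plays $u$, then some chain of length at most $L$ ends at an action $u'$ that is in $x_0$ or is freshly selected during the excursion.

We bound the conditional probability that the excursion plays $u$ after time 0. The probability that $S$ holds or $u$ is freshly selected in step 0 is at most $6\omega/m$. In every other case $\sigma>1$, and one of the following occurs.

- The action $u'$ is in $x_0$. This requires $x_0$ to contain an action of $B$, and then has probability at most $\delta$.
- The action $u'$ is freshly selected after step 0. This has probability at most $\delta k^{o(1)}\omega/m$.
- The action $u'$ is $a_1$ or $b_1$. Since $\sigma>1$, either $C_0$ holds, or $a_1$ and $b_1$ were linked at time 0, in which case $a_1\in B$. The probability is at most $k^{o(1)}(\omega/m)(\delta+D/m)$.

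The total is at most $7\omega/m+\delta\,\mathbf 1\{x_0\text{ contains an action of }B\}$.

The set $B$ grows from one excursion to the next. At each clean time, each of $a_t,b_t,c_t$ acquires a new mark. Applying (S1) at the start of the last live excursion shows that the indicator equals one at most $k^{o(1)}\omega$ times. So the conditional probabilities $p_j$ of playing $u$ in the live excursions always sum to at most $9K\omega$, for large $k$.

Let $I_j$ be the corresponding indicators. The process $\exp\sum_{j\le \ell}(I_j-(e-1)p_j)$ is a supermartingale, so
$$\mathbb P\Bigl(\sum_jI_j\ge\omega\log^2k\Bigr)\le\exp(18K\omega-\omega\log^2k)\le k^{-5}.$$
Apply this bound to each action conditionally, from the end of the excursion in which it is first played. At most $k^4$ actions are played, so a union bound applies. With probability $1-o(1)$, each action is played at most $1+L(1+\omega\log^2k)$ times.

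A mark containing $u$ can be created in step $t$ only if $u$ occurs in $x_t$ or $x_{t+1}$. So $u$ lies in at most $2n(1+L(1+\omega\log^2k))\le D\omega$ marks. ∎

### A.4 Proof of Lemma 3.5

Let $m=m_2$ and $Y=\prod_{i\ge3}A_i$, a fixed set. Put
$$T_0=\lceil m^{1/4}\rceil,\quad U=\lceil m^{1/10}\rceil,\quad \eta=1/\log m,\quad j=\lceil2\log m/\log\log m\rceil,\quad r=2j+2.$$

*A long pause forces a repetition.* Fix $y\in Y$ and $b\in A_2$. Follow alternating best responses of players 1 and 2 from $b$, with $y$ fixed, and reveal whole lines in blocks of two. Until a mutual best response is reached, each line is new and contains a new minimum of the costs revealed.

The numbers of new costs in successive blocks are deterministic and non-increasing. By the independence of records in an i.i.d. sequence, the first $j$ blocks all contain new minima with probability at most $1/j!=o(1/m)$. A union bound over $(b,y)$ shows that, with high probability,
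$$y_t=\dots=y_{t+r}\quad\text{implies}\quad x_{t+r}=x_{t+r-2},\qquad\text{for every }t.\tag{6}$$

*No NE is reached early.* Return to the exploration by inspections. During the first $2T_0$ steps, an uninspected line has $O(T_0)$ touched profiles. By Observation 1, the following hold in those steps except with probability $O(T_0^2/m+T_0/\sqrt m)=o(1)$:

- fresh selections by players 1 and 2 give actions never played before;
- selections by players 1 and 2 cost at most $m^{-1/2}$;
- fresh selections by the other players cost more than $m^{-1/2}$.

Call the history *separated* while these hold. Players 1 and 2 then never select a mark created by another player. By induction, the sequences $a_0,b_1,a_2,\dots$ and $b_0,a_1,b_2,\dots$ share no action, and each mark created by player 1 or 2 takes its first two actions from a single sequence. In particular $a_{t+1}\ne a_t$. It therefore suffices to prove that $T\le2T_0$ with high probability.

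*Opportunities for a long pause.* Call time $t$ an *opportunity* if the history is separated and, in step $t-1$, player 2 freshly selected a profile of cost more than $\eta/m$. This is the only mark containing $b_t$.

With conditional probability at least $\eta/3$, player 1 now freshly selects a profile of cost at most $\eta/m$. Suppose the history remains separated and $y_{t+1}=y_t$. Then this profile is the only mark on player 2's next line, and player 2 selects it with probability at least $e^{-\eta}\ge1/2$. In that case, while $y$ stays constant, every profile contains $b_t$ or $a_{t+1}$. Neither action was played before time $t$.

So at each step $s\ge t$ of this pause, either a profile is repeated or the pair $(a_s,b_s)$ is played for the first time. In the latter case, separation ensures that no mark contains this pair just before player 3's inspection, and all profiles containing it have $\phi\le m^{-1/2}$. Players $3,\dots,n$ then all stay with probability at least $1/(2M)$.

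Call an opportunity *successful* if, within $r$ steps, a profile is repeated, separation fails, or $y$ stays constant throughout. Its conditional probability of success is at least
$$p=\tfrac\eta6(2M)^{-r}=m^{-o(1)}.$$

*There are many opportunities.* The profile $x_{t+1}$ is determined by $(b_t,y_t,b_{t+1},y_{t+1})$. So if $T>T_0$, player 2 has played at least $\sqrt{T_0}/|Y|$ actions by time $T_0$, and has made at least $U$ fresh selections.

Up to the $U$-th of these, player 2 has played at most $U+1$ actions. Hence player 1 has played $O(U)$ actions, and $O(U)$ lines of player 2 have been inspected. Each gives a fresh selection of cost at most $\eta/m$ with probability at most $\eta$. By Markov's inequality, outside an event of probability $o(1)$, $T>T_0$ implies that there are at least $U/2$ opportunities by time $T_0$.

Choose opportunities greedily, more than $r$ steps apart. The probability that $U/(2r+2)$ or more occur and all fail is at most $(1-p)^{U/(2r+2)}=o(1)$. Together with (6) and separation, a success gives $T\le2T_0$. ∎

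### A.5 Proof of Theorem 3.1

It suffices to argue along subsequences. If $n=2$ or $m_3$ is bounded, then $\kappa\ge M^{-3}$ and $\rho\to0$, so (i) follows from Lemma 3.5. Assume now the setting of Section 3.1.

Fix $K$, and let $\ell_j$ be the probability that excursion $j$ is live. By Lemma 3.3(c), it is live and starts at an irregular time with probability at most $\delta+kD/m$. By (1),
$$q\delta^2(\delta+kD/m)=o(h).$$
So the error $\epsilon$ in Lemma 3.3 contributes $o(h)$ in expectation to each excursion.

Excursion $j$ is therefore live and fails to return with probability between $\gamma h\ell_j-o(h)$ and $h\ell_j+o(h)$. By Lemma 3.4, the total probability lost through returns at times that are not sparse is $o(1)$. Iterating gives, uniformly for $j\le K/h$,
$$e^{-hj}-o(1)\le\ell_j\le e^{-\gamma hj}+o(1).\tag{7}$$

If $k/m\to0$, then $\gamma=1$ and $h\sum_j\ell_j=1-e^{-K}+o(1)$. Some live excursion has outcome $\mathsf N$ with probability $(1-e^{-K})\rho/h+o(1)$. Likewise, some live excursion has outcome $\mathsf C$ with probability $(1-e^{-K})\kappa/h+o(1)$. All other possibilities have total probability $e^{-K}+o(1)$. Letting $K\to\infty$ proves (i) and (ii).

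If $k/m$ is bounded away from zero, then $\kappa=o(h)$. The probability that some live excursion has an outcome other than $\mathsf R$ or $\mathsf N$ is $o(1)$. By (7), a NE is reached with probability at least $1-e^{-\gamma K}-o(1)$. Again (i) and (ii) follow.

For (iii), let $J$ be the index of the first excursion that does not return, and let $t_J$ be its starting time. By Lemma 3.4, $\mathbb P(J\ge j)=\ell_j+o(1)$. No time from $T$ onwards is clean, so $t_J<T\le t_J+L+2$ with high probability.

The expected number of live excursions with $\sigma>1$ is at most $\delta(K/h+1)$, and each lasts at most $L$ steps. Since $K$ is arbitrary, $L\delta\to0$ and $hL\to0$, we get $h(T-J)\to0$ in probability. Now (7) gives (iii). ∎

### A.6 Proof of Proposition 4.1

Write $x_0=(a^0,b^0,c)$. Choose an action $d\ne c$ of player 3, and distinct further actions $a^1,a^2,a^3$ and $b^1,b^2,b^3$. Put $(e_0,e_1,e_2)=(c,d,c)$. Consider the event that:

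- for $s=0,1,2$, the profiles $(a^{s+1},b^s,e_s)$ and $(a^s,b^{s+1},e_s)$ minimise their lines 1 and 2;
- player 3's best responses to $(a^s,b^s)$, for $s=0,1,2,3$, are $d,c,c,d$.

Abbreviate $(a^s,b^s,e)$ to $(s,e)$. On this event, SBRD follows the six-cycle
$$(0,c)\to(1,d)\to(2,c)\to(3,c)\to(2,d)\to(1,c)\to(0,c).$$

The twelve lines in the first condition are distinct. Remove from them all profiles of the form $(a^s,b^{s'},e)$, except the six required minimisers. This leaves six disjoint sets of size $2m-O(1)$, whose costs are independent of the second condition.

The six profiles minimise these sets, and the second condition holds, with probability $(1+o(1))(2m)^{-6}k^{-4}$. Conditionally, the six costs are $O(1/m)$ in probability. So with probability $1-o(1)$ they are also lower than the costs of the boundedly many removed profiles.

There are $(1+o(1))(k-1)m^6$ choices of actions. They prescribe different trajectories, so the events are disjoint. Summing their probabilities proves the bound. ∎
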